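# Embedding Computation into Safe Trust Regions: The Limit of Log-Barrier C-TRPO Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Trust Region Policy Optimization (C-TRPO) places a barrier for each safety constraint in the metric of its trust region. Its continuous-time version converges to the optimal safe policy closest to the initialization in a Bregman divergence, which is the solution of a convex program. We show that the limit of the implemented update has no efficiently computable description unless P = PSPACE. We consider the logarithmic barrier, directly parameterized policies and exact computation. For every fixed radius, barrier weight and backtracking factor, it is PSPACE-hard to decide whether the limit policy takes a given action with probability above 0.8 or below 0.2. The instances have two actions, discount factor zero and polynomially many constraints. The run starts at the minimizer of the mirror function, stays safe, and converges to an optimal policy. The same hardness holds for Dikin's affine scaling method for linear programming, started at the analytic center with any fixed ellipsoid radius in $(0,1]$.

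## 1 Introduction

A constrained Markov decision process (CMDP) can have many optimal policies, and these can differ greatly in respects that the reward does not measure. The optimizer then decides which one is deployed, so one would like to know its choice in advance.

Milosevic, Müller and Scherf (2025a) answer this question for the flow underlying their algorithm C-TRPO. They add constraint barriers to the mirror function of TRPO and prove that the resulting natural gradient flow stays safe and converges to the Bregman projection of the initial policy onto the optimal set. The implemented algorithm takes finite steps in a quadratic model of the trust region. The model agrees with the exact divergence to second order, which suggests that the algorithm selects approximately the same policy.

We prove that, with the logarithmic barrier, its choice can encode the outcome of any polynomial-space computation. This happens without sampling noise or function approximation, and at every fixed radius, however small.

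**Related Work.** *Safe policy optimization.* C-TRPO builds on TRPO (Schulman et al., 2015) and CPO (Achiam et al., 2017). The logarithmic barrier is one of the two barriers proposed for it, and is the one used to state the method in Milosevic et al. (2025b). Recent guarantees for other CMDP algorithms, such as Ni and Kamgarpour (2025) and Lu et al. (2026), concern return and feasibility.

*Implicit bias.* Hessian gradient flows of linear programs converge to Bregman projections (Alvarez et al., 2004). Gunasekar et al. (2018) show by example that finite natural gradient steps can have a different limit than the flow. Such examples leave open whether the limit has some other tractable description.

*Affine scaling.* Without its entropy term, the update studied here is the method of Dikin (1967). Its convergence is well studied (Tseng and Luo, 1992; Tsuchiya and Muramatsu, 1995), and it has long been believed not to be polynomial (Vanderbei and Lagarias, 1990; Renegar and Sondjaja, 2014). Megiddo and Shub (1989) show that its continuous trajectories, started near the boundary, can pass all vertices of a Klee–Minty cube. The endpoint of such a trajectory is still the solution of a convex program.

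*Algorithms that compute.* The closest results concern pivoting. Predicting the path or output of certain simplex rules is NP-hard (Disser and Skutella, 2015) and PSPACE-complete (Adler et al., 2014; Fearnley and Savani, 2015). Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent through the sequence of training examples. We take the form of our question from these works. We know of no earlier result of this kind for an interior point or natural gradient method.

**Discretization Error as Memory.** Along the flow, the gradient of the mirror function moves on a straight line, so the current point is determined by the starting point and the elapsed time. A quadratic-model step instead updates each inverse slack by
$$z\mapsto z+\Delta+\frac{\Delta^2}{z-\Delta},$$
where $\Delta$ is the linearized increment. If two inverse slacks receive the same increments, the last term draws them together. Repeated over many steps, this contraction erases a stored value. We use it to build memory cells and a reusable clock, which together evaluate a quantified Boolean formula.

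A related centering of vanishing slacks underlies the analysis of Tsuchiya and Muramatsu (1995). Our polytope is modeled on deformed products (Amenta and Ziegler, 1999), and we position its center by repeating a constraint, as in Deza et al. (2006).

**Contributions.**

- In Section 3 we turn a quantified Boolean formula into a linear program of polynomial encoding length.
- In Section 4 we show that barrier trust region steps from the analytic center converge to an optimal point that reveals the truth value (Theorem 4.4). The step lengths may be chosen adversarially between an inverse polynomial and $1/2$.
- We deduce PSPACE-hardness for Dikin's method (Corollary 4.5) and for log-barrier C-TRPO with directly parameterized policies, including its Fisher term and line search (Theorem 4.6).

## 2 Background

We only need CMDPs with actions $\{0,1\}$, discount factor $\gamma=0$ and uniform initial distribution $\mu$. We parameterize policies directly by $\theta_s=\pi(1|s)$. The value of a reward or cost $f$ is then the affine function
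$$V_f(\theta)=\sum_s\mu(s)\big(\theta_sf(s,1)+(1-\theta_s)f(s,0)\big).$$
The task is to maximize $V_r$ subject to $V_{c_i}\le b_i$ for $i=1,\dots,m$.

**The Safe Geometry.** With the logarithmic barrier and weight $\beta>0$, the mirror function of C-TRPO is
$$\Phi_{\rm C}(\theta)=\sum_{s,a}\mu(s)\pi(a|s)\log\pi(a|s)-\beta\sum_i\log\big(b_i-V_{c_i}(\theta)\big).$$
For $\gamma=0$, policy advantages equal differences of values. The surrogate divergence of C-TRPO is therefore exactly the Bregman divergence $D_{\rm C}$ of $\Phi_{\rm C}$. Writing $\bar H_k=\nabla^2\Phi_{\rm C}(\theta_k)$, the implemented update is
$$\theta_{k+1}=\theta_k+\alpha^i\sqrt{\frac{2\delta}{\nabla V_r^\top\bar H_k^{-1}\nabla V_r}}\;\bar H_k^{-1}\nabla V_r. \tag{1}$$
Here $\delta>0$ is the radius, $\alpha\in(0,1)$, and $i\ge0$ is the least integer with $D_{\rm C}(\theta_{k+1}\|\theta_k)\le\delta$. The recovery step of C-TRPO plays no role, because all our iterates are safe.

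The flow $\dot\theta=\nabla^2\Phi_{\rm C}(\theta)^{-1}\nabla V_r$ converges to the minimizer of $D_{\rm C}(\cdot\|\theta_0)$ on the optimal face (Milosevic et al., 2025a, Theorem 4.5).

**Barrier Runs.** Let $\mathcal P=\{v:\sigma_i(v)\ge0\text{ for all }i\}$ be a polytope with affine slacks $\sigma_i$, and let $r^\top v$ be the objective. At an interior point, call $z_i=1/\sigma_i$ the *multipliers*. The barrier $-\sum_i\log\sigma_i$ has Hessian $H=\sum_iz_i^2\nabla\sigma_i\nabla\sigma_i^\top$, and its minimizer is the *analytic center*.

**Definition 2.1.** A *barrier run with minimal step* $\rho_0$ is an infinite sequence $v^{k+1}=v^k+h_k$, started in the interior, such that
$$(H(v^k)+G_k)h_k=\tau_kr,\qquad \rho_0\le\|h_k\|\le\tfrac12 .$$
Here $\tau_k>0$, the matrix $G_k$ is diagonal with entries in $[0,1]$, and $\|h\|^2=h^\top(H(v^k)+G_k)h$.

Dikin's method with radius $\rho$ takes $G_k=0$ and $\|h_k\|=\rho$.

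We drop the index $k$ and mark quantities at the next step with a prime. *Time* means a sum of values $\tau$, as distinct from a number of steps. Put $u_i=-z_i\nabla\sigma_i^\top h$ and $\Delta_i=z_iu_i$. Then $r^\top h>0$, $|u_i|\le1/2$, and
$$z_i'=\frac{z_i}{1-u_i}=z_i+\frac{\Delta_i}{1-u_i},\qquad -\sum_i\Delta_i\nabla\sigma_i+Gh=\tau r. \tag{2}$$

## 3 A Programmable Safe Set

Fix a quantified Boolean formula with $d$ variables whose quantifier-free part is in disjunctive normal form. Deciding such formulas is PSPACE-complete, by Stockmeyer and Meyer (1973) and closure of PSPACE under complement. We translate the formula into a program, the program into a network, and the network into a polytope.

### 3.1 The Program

The program has procedures $P_0,\dots,P_{d+1}$. Procedure $P_0$ owns a Boolean variable $R_0$. For $1\le j\le d$, procedure $P_j$ owns $R_j,F_j$ and the variables $X_j^0,X_j^1$, which stand for the two literals of the $j$-th quantified variable.

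A *reset* makes a variable false. A *rule* $Y_1\wedge\dots\wedge Y_\ell\Rightarrow Y$ makes $Y$ true if all premises are true, and otherwise does nothing. We allow $\ell=0$.

- $P_0$: reset $R_0$; call $P_1$; output $R_0$.
- $P_j$, for $1\le j\le d$:
  1. Reset $X_j^1,R_j,F_j$; apply $\Rightarrow X_j^0$; call $P_{j+1}$; apply $R_j\Rightarrow F_j$.
  2. Reset $X_j^0,R_j$; apply $\Rightarrow X_j^1$; call $P_{j+1}$.
  3. If the $j$-th quantifier is universal, apply $R_j\wedge F_j\Rightarrow R_{j-1}$. Otherwise apply $R_j\Rightarrow R_{j-1}$ and $F_j\Rightarrow R_{j-1}$.
- $P_{d+1}$: for each term of the formula, apply the rule whose premises are its literals and whose conclusion is $R_d$.

By downward induction, $P_j$ sets $R_{j-1}$ exactly when the corresponding subformula is true under the current assignment. So the output is the truth value of the formula.

Order the variables by listing the literals first, followed by $R_d,F_d,R_{d-1},F_{d-1},\dots,R_0$. Write the premises of each rule in this order. They precede its conclusion.

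### 3.2 The Network

The network consists of *gates*. The following gates *belong to* $P_j$:

- $p$ *timers*, where $p$ is common to all procedures and exceeds five times the number of instructions of each;
- one *source* for each rule and each call in $P_j$;
- one *cell* for each occurrence, anywhere in the program, of a variable owned by $P_j$ as a premise. The variable $R_0$ has a single cell, called $\mathsf{out}$.

Let $n$ be the number of gates. By increasing $p$ we may assume that $n$ exceeds any given constant. Number the gates $1,\dots,n$ in this order: timers of $P_0$, sources of $P_0$, timers of $P_1$, and so on, and finally the cells in the order of their variables. Set
$$Q=2^{n^4},\qquad \Gamma=Q^{2n},\qquad L_j=(Q^2\Gamma)^{d+2-j}\le Q^{3n^2},\qquad A=Q^{n^5}.$$

We now define weights $W_{ba}$ from gate $a$ to gate $b$. In the run, each gate will have a potential that moves with some slope. A gate that is *on* contributes $W_{ba}$ times its own slope to the slope of $b$.

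**Weights Leaving Timers.** During a call of $P_j$, its timers will all have slope $1$ and switch on in order. *Slot* $i$ is the period in which exactly the first $i$ are on. To prescribe the slope $\mathsf s_b(i)$ to gate $b$ in slot $i$, give timer $i$ the weight $\mathsf s_b(i)-\mathsf s_b(i-1)$ into $b$. Instructions occupy consecutive slots, starting with slot $1$, as follows. All slopes not listed are zero, including those in slots $0$ and $p$.

| Instruction of $P_j$ | Slots | Prescribed slopes |
|---|---|---|
| reset $Y$ | one slot | $-L_j$ for the cells of $Y$ |
| output | one slot | $1$ for $\mathsf{out}$ |
| rule | rise, hold, fall | $1,0,-1$ for its source |
| call | load | $-Q^{i-p}$ for timer $i$ of $P_{j+1}$ |
| | run | $1$ for all timers of $P_{j+1}$ |
| | rise, hold, fall | $1,0,-1$ for its source; in the hold slot, also $-L_j$ for all gates belonging to $P_{j+1},\dots,P_{d+1}$ |

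The three slots rise, hold and fall form a *pulse*.

**Weights Leaving Sources and Cells.** For a rule with source $a_0$ and premise cells $a_1,\dots,a_\ell$, put weight $1$ from $a_{i-1}$ to $a_i$. Put weight $-A$ from $a_\ell$ to every cell of the conclusion.

The source of a call in $P_j$ has weight $-A$ into the timers of $P_{j+1}$. It has weight $-AQL_{j+1}$ into all other gates belonging to $P_{j+1},\dots,P_{d+1}$.

All remaining weights between gates vanish. Thus $|W_{ba}|\le A^2$, and $W_{ba}=0$ unless $a<b$.

### 3.3 The Polytope

Set
$$\eta=n^{-2},\quad q=1-\eta,\quad B=n^{13},\quad S_0=n^{16},\quad M=n^{17},\quad \nu=q^{-3B},\quad \nu_b=\nu^3A^{3b}.$$
The variables are $v=(x,y,\xi_1,\dots,\xi_n)$, and the objective is $x$. There are four kinds of constraints.

*Gates.* For each gate $a$,
$$\sigma_a^-=1+\xi_a,\qquad \sigma_a^+=1-\xi_a+\chi_a(\xi),\qquad\text{where }\ \chi_a(\xi)=\sum_{b>a}\frac{\nu_a}{\nu_b}W_{ba}\xi_b .$$

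*Roof.* With $x_i=-q^i$ for $0\le i\le B$,
$$\sigma_i=x_i^2-2x_ix-y\quad(i<B),\qquad \sigma_B=x_B^2-2x_Bx-y-\sum_{b\le p}\frac{Q^b\xi_b}{\nu_b}.$$

*Wall.* $\sigma_{\mathsf w}=1-x+\sum_{b\le p}\xi_b/\nu_b$.

*Floor.* Let $v^0=(-1,-1-1/S_0,0)$, and let $g$ be the gradient at $v^0$ of the barrier of the preceding constraints. Add $M$ copies of $M+g^\top(v-v^0)\ge0$.

Call the resulting polytope $\mathcal P$. It can be written down in polynomial time. The floor cancels $g$, so $v^0$ is the analytic center. The floor also implies $\sum_i\sigma_i(v)/\sigma_i(v^0)\le2M$, where the sum is over the other constraints. Hence $x,y=O(M)$ on $\mathcal P$.

The coefficients of $\chi_a$ are at most $1/A$ in absolute value. Downward induction on $a$ gives $|\xi_a|\le1+2n/A$ on $\mathcal P$. Therefore $\sigma_a^++\sigma_a^-\in[1,3]$, and
$$z_a^\pm\ge\tfrac13,\qquad\min(z_a^+,z_a^-)\le2,\qquad |h_a|\le2. \tag{3}$$

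The *potential* of gate $b$ is $w_b=\nu_b(z_b^+-z_b^-)$.

## 4 Analysis

Fix any barrier run on $\mathcal P$ from $v^0$ with minimal step $1/n$, and put
$$K=4^n,\qquad Z=K^2,\qquad \epsilon=K^{-10}.$$
The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants. All proofs are in the Appendix.

### 4.1 Properties of the Update

The three propositions below describe the run as far as it gets in its first $K$ steps. The proof of Theorem 4.4 shows that these steps suffice to finish the program.

Call the first step with $z_{\mathsf w}\ge\nu^2$ the *launch*. Before it, the iterate travels along the roof, and discretization errors build up a very large multiplier.

**Proposition 4.1 (Launch).** *Up to the launch, all multipliers are at most $2^{n^{O(1)}}$. At the launch,*
$$z_B\ge\nu^5,\qquad -w_b\in[\tfrac1{20},3]\,Q^bz_B\ \ (b\le p),\qquad |w_b|\le\nu_b\ \ (b>p).$$
*From then on, $\Delta_B=O(\nu)$ and $\Delta_{\mathsf w}=\tau+O(\nu)$. Moreover, the roof, wall, floor and the $(x,y)$-entries of $G$ together contribute at most $(\tau/z_{\mathsf w}+\epsilon)^2$ to $\|h\|^2$.*

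After the launch we label each gate *on* or *off* at each step. A labeling is *valid* if $w_b\ge-Z\nu_b$ for gates that are on and $w_b\le Z\nu_b$ for gates that are off. It defines *slopes*
$$s_b=1\quad(b\le p),\qquad s_b=\sum_{a\text{ on}}W_{ba}s_a\quad(b>p).$$
The *clocks* are $z_{\mathsf w}$ and the numbers $|w_b/s_b|$ for $s_b\ne0$.

**Proposition 4.2 (Gate dynamics).** *At every step from the launch on at which the labeling is valid, the following hold.*

*(a) $w_b'-w_b=\kappa_b\tau s_b+O(\epsilon\nu_b)$ for some $\kappa_b\in[1/9,2]$. If $w_bw_b'\le0$, then $|w_b'|\le4\nu_b$.*

*(b) $\tau$ is at least $\eta$ times the smallest clock.*

*(c) Let $a<b$ and $s_b=Ws_a$ with $1\le|W|\le A^2$. Suppose $w_a\ge-\nu_a$ and $\operatorname{sgn}(W)w_b\ge-\nu_b$. Then the offset $o=w_b-Ww_a$ satisfies $o'=\lambda o+O(\nu_b)$ with $\lambda\in[0,1]$. If $s_a=-1$, one can take*
$$\lambda=1-\frac{\tau^2}{(|w_a|+\tau)(|w_b/W|+\tau)}.$$

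Part (c) is the erasure mechanism. Part (b) ensures that the steps are long enough for it to take effect.

Let $T=Q^{-n}z_B$, evaluated at the launch. Since $\nu\ge e^{3n^{11}}$ and $A=2^{n^9}$,
$$K^3\nu_b\le T/A\qquad\text{for all gates }b. \tag{4}$$

**Proposition 4.3 (Execution).** *There is a valid labeling under which $P_0$ finishes within time $\Gamma T$ of the launch. Afterwards the timers of $P_0$ are on and all other gates have slope zero. Moreover, $w_{\mathsf{out}}\ge T/20$ if the formula is true, and $w_{\mathsf{out}}\le-T/20$ if it is false.*

### 4.2 Convergence and Hardness

**Theorem 4.4.** *Every barrier run on $\mathcal P$ that starts at the analytic center and has minimal step $1/n$ converges to an optimal point $v^\infty$. If the formula is true, then $\xi^\infty_{\mathsf{out}}>0.9$. If it is false, then $\xi^\infty_{\mathsf{out}}<-0.9$.*

**Corollary 4.5 (Dikin's method).** *Fix $\rho\in(0,1]$. Consider Dikin's method with radius $\rho$, run in exact arithmetic from the analytic center of a given rational polytope. It is PSPACE-hard to distinguish whether a given coordinate of its limit is above $0.9$ or below $-0.9$, even if that coordinate lies in $[-1,1]$ on the polytope.*

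**Theorem 4.6 (C-TRPO).** *Fix $\beta,\delta>0$ and $\alpha\in(0,1)$. From a quantified Boolean formula one can compute in polynomial time a CMDP and a state $s^\circ$ with the following properties.*

1. *The CMDP has two actions, $\gamma=0$, uniform $\mu$, and rewards and costs in $[-1,1]$.*
2. *The uniform policy minimizes $\Phi_{\rm C}$ and satisfies all constraints with an inverse polynomial margin.*
3. *Started at the uniform policy, the log-barrier update (1), with direct parameterization and exact arithmetic, stays strictly safe and converges to an optimal safe policy $\pi_\infty$.*
4. *If the formula is true, then $\pi_\infty(1|s^\circ)>0.8$. Otherwise $\pi_\infty(1|s^\circ)<0.2$.*

*In particular, it is PSPACE-hard to distinguish these two outcomes.*

**Remark 4.7.** The quadratic model is responsible for the hardness. On these CMDPs, an exact solution of the trust region subproblem satisfies $\nabla\Phi_{\rm C}(\theta_{k+1})=\nabla\Phi_{\rm C}(\theta_k)+\tau\nabla V_r$ for some $\tau>0$. It therefore remains on the trajectory of the flow.

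**Remark 4.8.** Procedure $P_{d+1}$ is called $2^d$ times. Until then the multipliers are at most $2^{n^{O(1)}}$, so the optimality gap is at least $2^{-n^{O(1)}}$ by (12) below. For formulas with $n=O(d)$, the run thus needs exponentially many steps to reach polynomially many bits of accuracy.

## 5 Conclusion and Outlook

The safe natural gradient flow selects its limit by a convex program. For the logarithmic barrier, the selection made by the implemented trust region update is PSPACE-hard to approximate. Unless P = PSPACE, no correction of the mirror function yields an efficiently computable description of it.

This is a worst-case result, and it uses many constraints with coefficients of very different sizes. It does not cover softmax policies or the barrier $x\log x$ used in the experiments of Milosevic et al. (2025a). It also does not cover long-step affine scaling rules, which move a fixed fraction of the way to the boundary. We prove hardness only, and do not show that the prediction problem lies in PSPACE. Whether a bounded number of constraints suffices when $\gamma>0$ remains open.

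## A Proofs of Section 4.1

Throughout this appendix, only the first $K$ steps are considered.

### A.1 The Roof, the Floor and a Single Gate

The coordinate $x$ increases from $-1$ and stays below $1.1$. For $i<B$, *strip* $i$ is the set $x_i\le x<x_{i+1}$, and its *main* roof constraints are $i$ and $i+1$. Strip $B$ is the set $x\ge x_B$, with main constraint $B$.

Suppose the iterate is in strip $i$ and $j$ is not main. Let $x_l$ be the endpoint of the strip nearest to $x_j$, and put $d_j=|x_j-x_l|\ge\eta q^B$. Then
$$\sigma_j-\sigma_l=(x-x_j)^2-(x-x_l)^2+O(\nu^{-3})\ge d_j^2/2 .$$
So the largest roof multiplier is a main one. We have $d_j\ge(i-j)\eta q^i$ for $j<i$, and $d_j\ge\frac12q^{i+1}\min\{1,(j-i-1)\eta\}$ for $j>i+1$. Summing gives
$$\sum_{j\text{ not main}}z_j\le CBq^{-2i}\le\nu. \tag{5}$$

Let $S=\sum_{i\le B}z_i$ be the sum of the roof multipliers. Initially $S\in[S_0,2S_0]$. Hence $g_x,g_y=O(S_0)$, while $g_b=O(n/A)$ for each gate $b$.

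**Lemma A.1.** *The floor slack stays above $M/2$, and $S\ge S_0/2$. The $x$- and $y$-rows of (2) have the form*
$$\sum_{i\le B}2x_i\Delta_i+\Delta_{\mathsf w}=\tau+e_x,\qquad\sum_{i\le B}\Delta_i=e_y, \tag{6}$$
*where the sum of $|e_x|+|e_y|$ over all steps is $O(S_0/n)$. Furthermore,*
$$S'-S=e_y+\sum_{i\le B}\frac{z_iu_i^2}{1-u_i}. \tag{7}$$

*Proof.* The terms $e_x,e_y$ collect the contributions of the floor and of $G$, and (7) follows from (2). Assume the two lower bounds hold up to the current step. Then
$$|e_x|+|e_y|\le C(S_0/n)(h_x+|h_y|)+\epsilon .$$
The $y$-row reads $\sum_iz_i^2(2x_ih_x+h_y+O(\nu^{-3}))=e_y$, and $\sum_iz_i^2\ge S^2/(B+1)\ge S_0$. Hence $|h_y|\le3h_x+3\epsilon$.

The increments $h_x$ sum to at most $2.1$. This bounds the sum of the errors and shows that $y$ moves by at most $7$. Both lower bounds follow at the next step. ∎

For $z\ge0$, define $f(z,J)=z^2/(z-J)$ if $J<z/2$, and $f(z,J)=z+2J$ otherwise. This function is continuous and positively homogeneous, with $\partial_zf\in[0,1]$ and $|\partial_Jf|\le4$.

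For a gate $b$, put $J_b=\Delta_b^+-\Delta_b^-+G_{bb}h_b$. By Lemma A.1, the floor contributes $O(|g_b|)$ to row $b$ of (2). That row therefore reads
$$\nu_bJ_b=O(\epsilon\nu_b)+\begin{cases}\Delta_{\mathsf w}-Q^b\Delta_B,&b\le p,\\[2pt] \sum_aW_{ba}\nu_a\Delta_a^+,&b>p.\end{cases} \tag{8}$$

**Lemma A.2.** *Write $\omega=w_b/\nu_b$ and $J=J_b$.*

1. *$|u_b^+|+|u_b^-|+|h_b|\le C|J|/(1+|\omega|)+\epsilon$.*
2. *$\omega'-\omega=\kappa J+O(\epsilon)$ with $\kappa\in[1/9,2]$.*
3. *If $\omega\le Z$, then $\Delta_b^+=O(Z)$. If $\omega\ge-Z$, then $\Delta_b^+=J+O(Z)$.*
4. *If $\pm\omega\ge-1$, then $\pm\omega'=f(|\omega|,\pm J)+O(1)$.*

*Proof.* Drop the index $b$, and let $\chi=\chi_b(h)=O(n/A)$. We have $\Delta^+=(z^+)^2(h_b-\chi)$ and $\Delta^-=-(z^-)^2h_b$. Put $\Sigma=(z^+)^2+(z^-)^2+G_{bb}$. Solving for $h_b$ and using (3) gives
$$h_b=\frac J\Sigma+O(|\chi|),\qquad\pm\Delta^\pm=\frac{(z^\pm)^2}{\Sigma}J+O(|\chi|).$$
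This proves 1. Together with (2) it proves 2, with
$$\kappa=\frac1\Sigma\left(\frac{(z^+)^2}{1-u^+}+\frac{(z^-)^2}{1-u^-}\right).$$
Claim 3 follows from (3) and $|\Delta^\pm|\le z^\pm/2$.

For 4, suppose $\omega\ge-1$. Then $z^-\le3$, $z^+=|\omega|+O(1)$ and $\Delta^+=J+O(1)$. Now use $(z^+)'=f(z^+,\Delta^+)$ and the Lipschitz bounds on $f$. The other sign is symmetric. ∎

### A.2 Proof of Proposition 4.1

**Increments.** In strip $i<B$ we have $z_{\mathsf w}\le2$. Equations (5) and (6) give $2(x_{i+1}-x_i)\Delta_{i+1}=\tau+O(\nu)$, and so
$$\Delta_{i+1}\ge-C\nu^2,\qquad\Delta_i=-\Delta_{i+1}+O(\nu).$$
By (2), the quantity $3z_i+z_{i+1}$ grows by at most $O(\nu^2)$ per step. In strip $B$, the same equations give $\Delta_B=O(\nu)$ and $\Delta_{\mathsf w}=\tau+O(\nu)$. Each strip thus multiplies $S$ by at most $3$, up to an additive $O(K\nu^2)$. It follows that $\log S=O(B)$.

**Gates before the launch.** In all strips, $\Delta_B\ge-C\nu^2$, and before the launch $|\Delta_{\mathsf w}|\le\nu^2$. Write $(\cdot)_+$ for the positive part. For $b\le p$, equation (8) and Lemma A.2 give
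$$w_b'-w_b=-\kappa Q^b(\Delta_B)_++O(\epsilon\nu_b),\qquad z_B'-z_B\in[1,2]\,(\Delta_B)_++O(\nu^2). \tag{9}$$
In particular $w_b\le\nu_b$. By induction on the steps, all gates $b>p$ have $J_b=O(\epsilon)$ and $|w_b|\le\nu_b$. In strips $i\le B-2$ we have $\Delta_B=O(\nu)$, so there $J_b=O(\epsilon)$ for every gate.

**Growth.** We claim that
$$S\ge\tfrac12S_0q^{-15i}\quad\text{whenever the iterate is in strip }i. \tag{10}$$
Assume this holds up to the current step, which lies in strip $i$. By (5), the multipliers that are not main have share $O(n^{-3})$ of $S$. Each multiplier changes by a factor in $[2/3,2]$, so the largest roof multiplier at the next step is among the current main ones.

The next strip $i'$ is therefore at most $i+1$. By (7), inequality (10) holds there with $1/4$ in place of $1/2$. The share of the multipliers that are not main is again $O(n^{-3})$.

Fix $j<\min(i',B-1)$ and let $\phi=\sum_{l>j}z_l/S$. This share was $o(1)$ initially and is $1-o(1)$ at the next step. It grows by a factor of at most $3$ per step.

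Consider a step with $\phi\in[1/20,1/2]$. It lies in strip $j$, and $z_j,z_{j+1}\ge S/30$. With $U=\max(|u_j|,|u_{j+1}|)$, these two constraints give
$$h_x+|h_y|\le\frac{CU}{S\eta q^j}.$$
By (5), (10) and Lemma A.2(1), all other constraints and $G$ together contribute at most $(CU/n+Cn\epsilon)^2$ to $\|h\|^2$. Since $\|h\|\ge1/n$, we get $U\ge1/(3n)$, and all roof constraints have $|u_l|\le U$.

Such a step changes $\phi$ by $O(U)$. The values $U$ over these steps must therefore sum to at least a constant. In each of them, the sum in (7) is at least $cSU/n$.

Different indices $j$ use different steps. Each thus adds at least $c/n$ to $\log S$, while the terms $e_y$ remove $O(1/n)$ in total. At the next step,
$$S\ge(1-o(1))S_0e^{c(i'-1)/n}.$$
Since $q^{-15}=e^{O(1/n^2)}$, this proves (10).

**The launch.** The launch lies in strip $B$, so $z_B\ge\nu^5$ by (5) and (10). Summing (9) gives the claimed potentials, and also the bound on the gate multipliers.

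Afterwards $z_B\ge\nu^5/2$ and $z_{\mathsf w}\ge\nu^2/2$. These two constraints force $h_x,h_y=O(\nu^{-2})$. Moreover $u_B=O(\nu^{-4})$ and $u_{\mathsf w}=\tau/z_{\mathsf w}+O(1/\nu)$. Together with (5) and the bounds on $g$, this gives the last claim. ∎

### A.3 Proof of Proposition 4.2

We first show that $\nu_bJ_b=\tau s_b+O(\epsilon\nu_b)$. For $b\le p$ this follows from (8) and Proposition 4.1. For $b>p$ it follows by induction on $b$ from (8) and Lemma A.2(3), because $\sum_a|W_{ba}|Z\nu_a\le nZ\nu_b/A$.

(a) The first claim is now Lemma A.2(2). For the second, the smaller multiplier of the gate is at most $2$ before the step and at most $4$ after it.

(b) Let $t_{\min}$ be the smallest clock. Proposition 4.1 and Lemma A.2(1) give $1/n\le\|h\|\le C\sqrt n\,(\tau/t_{\min}+\epsilon)$.

(c) By Lemma A.2(4) and homogeneity,
$$w_a'=f(|w_a|,\tau s_a)+O(\nu_a),\qquad w_b'=Wf(|w_b/W|,\tau s_a)+O(\nu_b).$$
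Subtract $W$ times the first identity from the second, and use $|W|\nu_a\le\nu_b$. The factor $\lambda$ is a difference quotient of $f$ in its first argument. Its value for $s_a=-1$ follows from $f(z,-\tau)=z-\tau+\tau^2/(z+\tau)$. ∎

### A.4 Proof of Proposition 4.3

All gates are off at the launch, and labels change only where stated below. We argue by induction on the steps. Validity at one step gives Proposition 4.2, and the estimates below give validity at the next.

A gate is *at rest* if it is off and $-T/Q\le w_b\le Z\nu_b$. A cell is *blocked* if $w_b\le-Q\Gamma T$. A true variable is represented by all its cells being at rest, and a false variable by all of them being blocked.

We use Proposition 4.2(a) in the following form. In time $t$, a gate with constant slope $s$ moves in the direction of $s$ by between $|s|t/9$ and $2|s|t$, up to an error $o(\nu_b)$. It overshoots zero by at most $4\nu_b$. The errors total $o(\nu_b)$ over the whole run. Every bound that must persist is established with a factor of two to spare, so they are harmless by (4).

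**Step 1: Timing.** A call of $P_j$ begins when its timers receive slope $1$. We maintain that at this moment:

- timer $i$ has potential $-T_i$ with $T_i\in[\frac1{20},3]Q^iT_*$, for some $T_*\ge Q^{n-pj}T$;
- all other gates belonging to $P_j,\dots,P_{d+1}$ are at rest.

For $P_0$ this is Proposition 4.1.

Switch timer $i$ on when it reaches zero, which happens at a time in $[T_i/3,10T_i]$. Each slot used by an instruction then has length at least $T_*\ge T$. It is also at least $cQ$ times as long as the part of the call that precedes it. The call of $P_0$ takes time at most $\Gamma T$.

Consider a call instruction of $P_j$ whose load slot has length $D$. At its start, all gates of deeper procedures are at rest. Indeed, resets and rules of $P_j$ do not move them, and Step 4 shows that each call instruction returns them to rest.

The load slot brings timer $i$ of $P_{j+1}$ to a potential in $-[\frac1{10},3]Q^{i-p}D$. This is the required initial state with $T_*=Q^{-p}D$. The callee finishes within time $30D$, whereas the run slot lasts at least $cQD$.

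So no caller changes its slot while a callee is running, and the slopes are those prescribed in Section 3.2. The same estimates give the following fact.

(∗) Suppose that time $O(D)$ has passed in the current slot, where $D$ is the length of the preceding slot. Then every timer of the running procedure or of its callers that is still off has $|w|\ge cQD$.

**Step 2: Resets and sizes.** A reset in $P_j$ brings the affected cells below $-L_jT/10$, so they are blocked.

Call a gate a *target* of a pulse if it receives a negative weight from a source or cell that is switched on in that pulse. Outside pulses of which it is a target, a gate belonging to $P_j$ has slope in $[-L_j,1]$. Step 4 shows that targets end at rest. Outside such pulses we therefore have
$$|w_b|\le3L_j\Gamma T,\qquad w_b\le3\Gamma T .$$
For the same reason, a cell that has been reset stays blocked until it becomes a target.

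**Step 3: Rise and hold.** The source of a pulse is at rest when the pulse begins. Switch it on at the first step of the rise slot at which its potential is nonnegative.

In a rule, switch on each premise cell at the first step at which its predecessor is on and its own potential is nonnegative. Call the cells switched on in this way *followers*. A cell at rest follows within time $O(T/Q)$, and a blocked cell never does. Hence the cells of the conclusion become targets exactly when all premises are true.

Each follower or target $b$ has one predecessor $a$ in the pulse. Put $W=W_{ba}$ and $o_b=w_b-Ww_a$. We show that at the start of the fall slot,
$$-CT/Q\le o_b\le CZ\nu_b\ \ \text{(followers)},\qquad -CL_0\Gamma T\le o_b\le CZ\nu_b\ \ \text{(targets)}. \tag{11}$$

*Pulse of a rule.* When $a$ is switched on, $|Ww_a|\le|W|Z\nu_a\le\nu_b$. Let $\bar w$ be the potential of $b$ at that moment.

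If $\bar w$ is zero or has the sign of $W$, then $o_b=\bar w+O(\nu_b)$. Otherwise wait until $b$ reaches zero. At that step $|W|w_a\le18|\bar w|+O(\nu_b)$, so $o_b$ lies between $0$ and $18\bar w$, up to $O(\nu_b)$.

From then on Proposition 4.2(c) applies. It multiplies $o_b$ by factors in $[0,1]$ and adds $O(K\nu_b)$ in total. The slopes of these gates vanish in the hold slot. The bounds on $\bar w$ for gates at rest and from Step 2 now give (11).

*Pulse of a call in $P_j$.* Once the source is on, the timers of $P_{j+1}$ have slope $-A$. Switch each of them off when it reaches zero. Their outgoing weights lead only to targets and are at most $2L_{j+1}$ in absolute value. Every other target thus has slope in $-AL_{j+1}[Q-2n,\,Q+2n]$ and remains validly off.

Within time $O(\Gamma T/A)$, all these timers are off and every target has reached a nonpositive potential. At that step $|o_b|\le CQL_{j+1}\Gamma T$ by Step 2. Proposition 4.2(c) preserves this bound, with a larger constant, for the rest of the rise slot.

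In the hold slot, $o_b$ decreases by between $L_jT/10$ and $3L_j\Gamma T$. Since $L_j=Q^2\Gamma L_{j+1}$, it becomes negative, and (11) follows.

**Step 4: Fall.** Let $a^*$ be the last follower, or the source if there is no follower. Let $U$ be its potential at the start of the fall slot. Then $U\ge T/20$, and $U$ is at most three times the length of the rise slot.

The source and the followers now have slope $-1$, and each target has slope $|W|$. As long as none of them has reached zero, Proposition 4.2(c) preserves (11) with a larger constant.

Consider the steps at which
$$U/\sqrt A\le w_{a^*}\le U/100 .$$
By (4) and (11), the source, the followers and the targets have clocks at least $w_{a^*}/2$ up to the end of this range. In particular, none of them reaches zero earlier. The remaining clocks are at least $w_{a^*}$, for the following reasons.

- At least time $U/3$ has passed in the slot. So $z_{\mathsf w}$ and the potentials of the timers that are on exceed $U/30$.
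- At most time $O(U)$ has passed. So (∗) applies to the waiting timers.
- The only other gate that can have nonzero slope is a blocked successor of $a^*$, whose slope is $-1$.

Proposition 4.2(b) thus gives $\tau\ge\eta w_{a^*}/2$. Since multipliers shrink by a factor of at most $3/2$ per step, $w_{a^*}'\ge w_{a^*}/2$. By Proposition 4.2(a), we have $\tau=O(w_{a^*})$, and $\log w_{a^*}$ decreases by $O(\tau/w_{a^*})$.

In the whole range, the clock of each target is at most $2w_{a^*}$. In the part where $w_{a^*}\ge U/\sqrt Q$, the same holds for the source and the followers. In the respective steps, Proposition 4.2(c) gives
$$\lambda\le1-c\,(\tau/w_{a^*})^2\le\exp(-c\eta\,\tau/w_{a^*}).$$
The product of the factors $\lambda$ is therefore at most
$$Q^{-c\eta}\le\frac1K\ \ \text{for followers},\qquad A^{-c\eta}\le\frac1{KQL_0\Gamma}\ \ \text{for targets}.$$
Consequently,
$$-\frac{CT}{KQ}\le o_b\le CK\nu_b$$
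holds from the end of the range until $b$ reaches zero or its predecessor $a$ is switched off.

Switch off the source when it reaches zero. Switch off a follower when it reaches zero or when its predecessor is switched off, whichever comes first. We check along the chain that each is switched off with $|w_b|\le Z\nu_b$, and that all followers and targets end at rest.

*Case 1: $a$ is switched off no later than $b$ reaches zero.* Then $|Ww_a|\le\nu_b$, so $w_b=o_b+O(\nu_b)$. A follower also has $w_b\ge-4\nu_b$ at this step. The slope of $b$ vanishes from now on.

*Case 2: $b$ reaches zero first.* At that step $|w_b|\le4\nu_b$, so $|W|w_a\le|o_b|+4\nu_b$. Until $a$ is switched off, $b$ moves by at most $18|o_b|+O(\nu_b)$. A follower moves downward. A target moves upward, but for a target $o_b=w_b+|W|w_a\ge0$ at the crossing, so $|o_b|\le CK\nu_b$.

In both cases the labels remain valid, and $b$ ends in $[-T/(2Q),\,Z\nu_b/2]$. All this takes time $O(U)$, which is much shorter than the fall slot.

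A rule therefore preserves its premises and sets its conclusion exactly when all premises are true. A call instruction returns all gates of deeper procedures to rest. This is what Steps 1 and 2 assumed about earlier pulses.

**Step 5: Output.** By Section 3.1, at the start of the output slot the cell $\mathsf{out}$ is at rest if the formula is true and blocked otherwise. In the first case, switch it on when its potential is nonnegative. It then rises above $T/10$. In the second case it stays blocked. It has no outgoing weights, and after the last timer of $P_0$ is switched on, all prescribed slopes vanish. ∎

## B Proofs of Section 4.2

### B.1 Two Bounds Valid at Every Step

Call the $x$-coordinates of the vertices of $\mathcal P$ *vertex values*. At a point of $\mathcal P$, at most one constraint per gate and at most two consecutive roof constraints are tight. So there are at most $3^nn^{O(1)}$ vertex values. Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest one.

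**Lemma B.1.** *Every step satisfies*
$$h_x\ge n^{-O(1)}\max\{\operatorname{dist}(x),\,1/\max_iz_i\}.$$
*Consequently, if all multipliers are at most $\zeta\ge2$ during the first $k$ steps, then $k\le3^nn^{O(1)}\log\zeta$.*

*Proof.* The direction $h$ maximizes $\tilde h_x/\|\tilde h\|$. Hence $h_x\ge\tilde h_x/(n\|\tilde h\|)$ for every $\tilde h\ne0$. Taking the unit vector in the $x$-direction gives the second term of the maximum.

If $\operatorname{dist}(x)>0$, write $v$ as a convex combination of vertices and group them by whether their value is above or below $x$. This gives $v=\lambda v^++(1-\lambda)v^-$, where $v^\pm\in\mathcal P$ and $\pm(x^\pm-x)\ge\operatorname{dist}(x)$.

Take $\tilde h=\min(\lambda,1-\lambda)(v^+-v^-)$. Then $\tilde h_x\ge\operatorname{dist}(x)$ and $v\pm\tilde h\in\mathcal P$. Each constraint contributes at most $1$ to $\|\tilde h\|^2$, and $\mathcal P$ has polynomial diameter, so $\|\tilde h\|\le n^{O(1)}$. This gives the first term.

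It follows that at most $n^{O(1)}\log\zeta$ steps start between two consecutive vertex values. ∎

The second bound is classical. Tseng and Luo (1992) use such an estimate to prove convergence of affine scaling iterates.

**Lemma B.2.** *Every step satisfies $\|h\|_\infty\le2^{n^{O(1)}}h_x$.*

*Proof.* The vector $h/h_x$ minimizes $\tilde h^\top(H+G)\tilde h$ subject to $\tilde h_x=1$. This is a weighted least squares problem whose rows come from the constraint normals and the unit vectors. The solution of a least squares problem with full column rank and positive weights is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990). These do not depend on the weights, and Cramer's rule bounds them by $2^{n^{O(1)}}$. ∎

### B.2 Proof of Theorem 4.4

Until $P_0$ finishes, the time since the launch is at most $\Gamma T$, and all slopes are at most $2^{n^{O(1)}}$ in absolute value. By Propositions 4.1 and 4.2(a), all multipliers are then at most $2^{n^{O(1)}}$. Lemma B.1 shows that the launch and the end of $P_0$ both occur before step $K=4^n$.

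Let $t$ be the time from the end of $P_0$ to step $K$. Up to step $K$, all multipliers are at most $2^{n^{O(1)}}+Ct$. A second application of Lemma B.1 gives $t\ge2^{1.3^n}$.

For each gate $b$, the weights from the timers of $P_0$ into $b$ sum to zero. Therefore
$$x+\sigma_{\mathsf w}+\sum_{a\le p}\frac{\sigma_a^+}{\nu_a}=1+\sum_{a\le p}\frac1{\nu_a}=:x^\star \tag{12}$$
holds identically, and $x\le x^\star$ on $\mathcal P$. At step $K$ we have $z_{\mathsf w}\ge t/2$, and $\nu_az_a^+\ge w_a\ge t/10$ for $a\le p$. So $x^\star-x^K=O(n/t)$.

The vertex values and $x^\star$ are rationals of polynomial encoding length. Any vertex value other than $x^\star$ is thus at least $2^{-n^{O(1)}}$ below it. Hence $x^\star$ is the optimal value, and $\operatorname{dist}(x^k)=x^\star-x^k$ for $k\ge K$. Lemma B.1 gives $x^k\to x^\star$. By Lemma B.2,
$$\sum_{k\ge K}\|h_k\|_\infty\le2^{n^{O(1)}}(x^\star-x^K)<0.01 .$$
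So the run converges to an optimal point within distance $0.01$ of $v^K$.

Finally, Proposition 4.3 and (4) give $|w_{\mathsf{out}}|/\nu_{\mathsf{out}}\ge A$ at step $K$, with the sign determined by the truth value. Since $\chi_{\mathsf{out}}=0$, the coordinate $\xi^K_{\mathsf{out}}$ is within $1/A$ of $1$ if the formula is true, and within $1/A$ of $-1$ if it is false. ∎

### B.3 Proof of Corollary 4.5

List every constraint of $\mathcal P$ four times. This keeps the analytic center and multiplies $H$ by $4$. Dikin's method with radius $\rho$ is then a barrier run on $\mathcal P$ with $G=0$ and $\|h\|=\rho/2$. Choose $n\ge2/\rho$ and apply Theorem 4.4. ∎

### B.4 Proof of Theorem 4.6

Create one state for each coordinate of $v$, and set
$$\theta_x=\tfrac12+\frac{x-x^0}{M^2},\qquad\theta_y=\tfrac12+\frac{y-y^0}{M^2},\qquad\theta_b=\tfrac12+\tfrac25\xi_b .$$
This maps $\mathcal P$ into $[0.09,0.91]^{n+2}$ and sends $v^0$ to the uniform policy. Give reward $1$ to action $1$ in state $x$, and reward $0$ otherwise. Let $s^\circ=\mathsf{out}$.

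Each slack is affine in $\theta$. So a positive multiple of it equals $b_i-V_{c_i}(\theta)$ for a cost with values in $[-1,1]$. The coefficients of the slacks are at most $n^{O(1)}$, and their values at $v^0$ are at least $1/S_0$. The margins of the uniform policy can therefore be taken to be $n^{-O(1)}$.

List each constraint $\lceil8\delta/\beta\rceil$ times, and put $\beta'=\lceil8\delta/\beta\rceil\beta$. The uniform policy minimizes both the entropy term and the barrier, so it minimizes $\Phi_{\rm C}$.

Rescaling a slack does not change the Hessian of its logarithm. In the coordinates $v$ we thus have $\nabla^2\Phi_{\rm C}=\beta'(H+G)$, where $G$ is the Fisher matrix divided by $\beta'$. This matrix is diagonal, and its entries on $\mathcal P$ are at most $2/(n\beta')$, which is at most $1$ for large $n$.

The trial step in (1) has
$$\|h\|^2=2\delta\alpha^{2i}/\beta'\le\tfrac14 .$$
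The KL divergence is at most the $\chi^2$ divergence, and $-\log(1-u)-u\le u^2$ for $|u|\le1/2$. Hence
$$D_{\rm C}(\theta_{k+1}\|\theta_k)\le\beta'\|h\|^2=2\delta\alpha^{2i}.$$
The line search stops at the latest when $\alpha^{2i}\le1/2$. The accepted step therefore satisfies $\|h\|\ge\alpha\sqrt{\delta/\beta'}$, which is at least $1/n$ for large $n$.

The iterates of (1) thus form a barrier run from the analytic center with minimal step $1/n$. By Theorem 4.4 they converge to an optimal safe policy. It has $\theta_{\mathsf{out}}>0.86$ if the formula is true, and $\theta_{\mathsf{out}}<0.14$ if it is false. ∎
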